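# Lapped matrix algebra preconditioners for Toeplitz symbols with zeros or jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix algebra preconditioner $P$ for a Toeplitz system $T(f)x=y$ is diagonalized by a fast unitary transform that does not depend on $f$. The classical transforms leave two difficulties. Zeros of $f$ spoil the condition number, especially with several levels, and jumps of $f$ produce a number of outliers that grows like $\log n$. We show that each difficulty can be removed by changing the transform.

We give one $O(N\log N)$ transform whose algebra preconditions the $d$-level matrices generated by a nonzero integrable $f\ge0$ with uniformly bounded condition number if and only if $f$ satisfies Muckenhoupt's $A_\infty$ condition uniformly in each variable. This covers every nonzero nonnegative trigonometric polynomial, whatever its zero set, with a bound that depends only on $d$ and on the number of terms.

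For one level, we then consider all piecewise continuous symbols with jumps in a prescribed set $Z$. Some sequence of algebras splits all their Toeplitz matrices as $P+R+E$, with $\|E\|$ arbitrarily small and $\operatorname{rank}R$ bounded in $n$, if and only if $Z$ is countable. In that case a second $O(n\log n)$ transform, which depends on $Z$, does so.

## 1 Introduction

This paper asks how much matrix algebra preconditioning can gain from the choice of the algebra. Following [OT06] and [ZOT06], Tudisco, Di Fiore and Tyrtyshnikov [TDT13] fix a $\varphi$-circulant, trigonometric or Hartley-type algebra. In it they look for the matrix $P$ that minimizes the rank of $R$ in $T=P+R+E$. They name two properties of a good preconditioner: a bounded condition number of $P^{-1}T$, and a cluster of its spectrum at $1$. In the classical algebras each property meets a well known obstacle.

The first obstacle is the zeros of the symbol. For one level, the $\tau$ algebra handles a zero at the origin of order at most two [NSV14]. For several levels, Noutsos, Serra Capizzano and Vassalos [NSV04] showed that circulant and $\tau$ preconditioners fail on simple polynomial symbols, even if a bounded number of outliers is allowed. Their result is commonly read as excluding optimal matrix algebra preconditioners in the multilevel case, and as a reason to turn to multigrid methods such as [ADS04].

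The second obstacle is the jumps. T. Chan's circulant preconditioner then has of order $\log n$ outliers [YC93]. The rank bounds of [ZOT06] and [TDT13] also contain a term $\log n$.

We prove that neither obstacle is inherent in matrix algebra preconditioning.

* One fixed algebra of low complexity gives a bounded condition number, for any fixed number of levels, exactly for the nonzero symbols $f\ge 0$ that are $A_\infty$ weights uniformly in each variable (Theorem 4.6). The preconditioner is computed from the matrix entries in $O(N\log N)$ operations, without locating the zeros.
* For one level and any countable set $Z$, a modification of this algebra gives a rank bounded in $n$ for all piecewise continuous symbols with jumps in $Z$ (Theorem 5.2).
* No sequence of unitary transforms, fast or not, does this for an uncountable $Z$. Moreover, every unitary transform needs rank of order at least $\log n$, at a fixed small tolerance, for some position of a single jump (Theorem 5.5).

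Several ingredients are borrowed. The transform is built from the smooth rotations of lapped bases [CM91], [Wic93], which also occur in Berg's exchange technique [Ber75]. Its columns are a discrete variant of the Fourier transforms of Meyer's wavelets [LM86]. Rochberg [Roc90] used wavelets to almost diagonalize Toeplitz operators. The link between $A_\infty$ and square functions on weighted Hardy spaces is known [GW74], [GM01], [AP12]. We prove the two estimates of this kind that we need, by Bellman function arguments in the manner of [PV02], because their uniformity is essential here. Theorem 5.2 is suggested by the Gohberg–Krupnik symbol calculus [GK69] and by the theory of essentially commuting operators [BDF73].

### 1.1 Notations

For a unitary $U$ we write $\operatorname{sd}U=\{UDU^*: D\text{ diagonal}\}$. The Frobenius projection of a matrix $A$ on this algebra [Cha88] is
$$\mathcal P_U(A)=U\operatorname{diag}(U^*AU)U^* .$$
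The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\mathcal P_U(A)\|\le\|A\|$. For $P,T>0$, $\kappa(P^{-1}T)$ is the ratio of the extreme eigenvalues of $P^{-1}T$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|\theta|$ be the distance of $\theta$ from $0$ in $\mathbb T$. Integrals over $\mathbb T^d$ and the measure $|E|$ of a set are normalized to total mass one. The mean of $g$ over $I$ is $\langle g\rangle_I$, and $g_x$ is the $x$-th Fourier coefficient of $g$.

Vectors are indexed from $0$ and extended by zero, and $\hat u(\theta)=\sum_xu(x)e^{\mathrm ix\theta}$. The Toeplitz matrix $T_n(f)=(f_{x-y})$ satisfies
$$u^*T_n(f)u=\int f|\hat u|^2 .$$
When $f\geq0$ we denote this quantity by $\|u\|_f^2$. The same notation is used for the $d$-level matrix $T_{\mathbf n}(f)$, where $\mathbf n=(n_1,\dots,n_d)$ and $N=n_1\cdots n_d$. In operation counts $d$ is fixed and arithmetic is exact. Finite sets count as countable. The constants $c,C>0$ may change from line to line and never depend on the matrix size.

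## 2 Lapped matrix algebras

### 2.1 The transform

Fix once and for all a nondecreasing $C^\infty$ function $\beta$ with $\beta(t)=0$ for $t\le1/3$ and $\beta(t)=\pi/2$ for $t\ge2/3$. Put
$$c_m(x)=\cos\beta(x/m),\qquad s_m(x)=\sin\beta(x/m),\qquad \Theta_h=\{\theta\in\mathbb T: e^{\mathrm ih\theta}=-1\}.$$
For $n\ge2$ let $m$ be the largest power of two not exceeding $n/2$, and let $h=n-m$. Thus $m\le h<3m$. We split $u\in\mathbb C^n$ into
$$
\begin{aligned}
u'(x)&=c_m(x)u(x)+s_m(x)u(x+h), &&0\le x<m,\\
v(x)&=s_m(x)u(x)-c_m(x)u(x+h), &&0\le x<h.
\end{aligned}\tag{1}
$$
This map is orthogonal, since it acts by an orthogonal $2\times2$ matrix on each pair $(x,x+h)$ with $x<m$ and copies the other entries.

**Definition 2.1.** Let $U_1=(1)$, and define the unitary matrix $U_n$ by
$$U_n^*u=\Bigl(U_m^*u',\ \bigl(h^{-1/2}\hat v(\theta)\bigr)_{\theta\in\Theta_h}\Bigr).$$
With $U_{\mathbf n}=U_{n_1}\otimes\dots\otimes U_{n_d}$, the *lapped algebra* is $\mathcal W_{\mathbf n}=\operatorname{sd}U_{\mathbf n}$.

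So $\mathcal W_n$ is orthogonally similar to a direct sum of skew-circulant algebras. If $n$ is a power of two and $\beta$ is replaced by the constant $\pi/4$, then (1) is the butterfly of the FFT and one obtains the circulant algebra. The only change we make is that the angle turns smoothly from $0$ to $\pi/2$.

We call *windows* the nonnegative functions
$$\omega_1(t)=\sin\beta(t)\cos\beta(t/2),\qquad \omega_2(t)=\sin\beta(1-t/2)\cos\beta(1-t),$$
$$\omega^{\rho}(t)=\sin\beta(\rho t)\cos\beta(\rho(t-1)),\qquad 1\le\rho\le3 .$$
The first two are supported in $[1/3,4/3]$. All are supported in $[1/9,2]$, and their derivatives of any given order are uniformly bounded.

**Lemma 2.2.** Let $n\geq 2$, with $m$ as above. The columns of $U_n$ are $e_0$, the vectors
$$\phi_{h,\theta}(x)=h^{-1/2}\Bigl[\omega_1\bigl(\tfrac xh\bigr)e^{-\mathrm ix\theta}+\omega_2\bigl(\tfrac{n-x}h\bigr)e^{\mathrm i(n-x)\theta}\Bigr],\qquad\theta\in\Theta_h,\tag{2}$$
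for the powers of two $1\le h\le m/2$, and the vectors
$$\phi_{h,\theta}(x)=h^{-1/2}\,\omega^{h/m}\bigl(\tfrac xh\bigr)e^{-\mathrm ix\theta},\qquad\theta\in\Theta_h,\tag{3}$$
for $h=n-m$.

*Proof.* For $\theta\in\Theta_h$, (1) gives $\hat v(\theta)=\sum_xs_m(x)c_m(x-h)u(x)e^{\mathrm ix\theta}$. This is (3).

Let $u^{(\ell)}$ be the vector of length $\ell=m,m/2,\dots,1$ that is passed down in the recursion. We claim that
$$u^{(\ell)}(x)=c_\ell(x)u(x)+s_\ell(x)u(x+n-\ell).$$
For $\ell=m$ this is (1). The step from $\ell$ to $\ell/2$ holds because $c_{\ell/2}(x)\ne0$ implies $c_\ell(x)=1$, while $s_{\ell/2}(x)\ne0$ implies $s_\ell(x+\ell/2)=1$. In particular $u^{(1)}=u(0)$.

The coefficients split off from $u^{(2h)}$ are $h^{-1/2}\sum_xs_h(x)c_h(x-h)u^{(2h)}(x)e^{\mathrm ix\theta}$. By the same two implications,
$$s_h(x)c_h(x-h)c_{2h}(x)=\omega_1(x/h),\qquad s_h(x)c_h(x-h)s_{2h}(x)=\omega_2(2-x/h).$$
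Since $e^{2\mathrm ih\theta}=1$, we obtain (2). ∎

We call $h$ the *size* and $\theta$ the *node* of the column $\phi_{h,\theta}$, and we give $e_0$ size $1$ and node $0$. Each size is at least twice the preceding one.

If $\eta$ is smooth and supported in $[0,2]$, then $k$ summations by parts give
$$\Bigl|\sum_x\eta(x/h)e^{\mathrm ix\tau}\Bigr|\le C_k\|\eta\|_{C^k}\,h(1+h|\tau|)^{-k}.\tag{4}$$
Hence a column $\phi$ of size $h$ and node $\theta$ satisfies, for every $k$,
$$|\hat\phi(\tau)|^2\le C_k\,h(1+h|\tau-\theta|)^{-k}.\tag{5}$$
For the columns of the Fourier matrix such a bound holds only with $k\le2$.

### 2.2 The computation of the preconditioner

**Proposition 2.3.** Products of $U_{\mathbf n}$ and $U_{\mathbf n}^*$ with a vector take $O(N\log N)$ operations. So does the computation of $\operatorname{diag}(U_{\mathbf n}^*T_{\mathbf n}(f)U_{\mathbf n})$ from the entries of $T_{\mathbf n}(f)$.

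*Proof.* For one level, the transform consists of $O(n)$ plane transformations and of FFTs whose lengths sum to less than $n$.

By (2) and (3), for each size $h$ the number $\phi_{h,\theta}^*T_n(f)\phi_{h,\theta}$ is a trigonometric polynomial in $\theta$ of degree less than $3h$. Its $l$-th coefficient is a combination of $f_l$, $f_{l-n}$ and $f_{l+n}$, weighted by correlations and convolutions of the sampled windows. These weights, and then the values on $\Theta_h$, cost $O(h\log 2h)$ operations by FFT.

For $d$ levels, both maps are tensor products of the one-level linear maps, and they are applied one direction at a time. ∎

## 3 Preconditioning with a free choice of the algebra

For a matrix $A$ and a unitary $U$, let
$$r_\varepsilon(A,U)=\min\{\operatorname{rank}(A-P-E): P\in\operatorname{sd}U,\ \|E\|\le\varepsilon\}$$
be the optimal rank of [TDT13], taken in the spectral norm. For $Z\subset\mathbb T$, let $PC_Z$ be the space of functions that have finite one-sided limits everywhere and are continuous outside $Z$. The two obstacles described in the introduction lead to the following problems.

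**Problem 1.** Find low complexity algebras, independent of $f$, that contain preconditioners with $\kappa(P^{-1}T_{\mathbf n}(f))$ bounded for multilevel symbols with zeros. Determine the symbols for which they do so.

**Problem 2.** Determine the sets $Z$ for which there are unitary matrices $V_n$ such that $\sup_nr_\varepsilon(T_n(f),V_n)<\infty$ for all $f\in PC_Z$ and all $\varepsilon>0$.

The answer to Problem 1 involves the following form of the $A_\infty$ condition.

**Definition 3.1.** A nonnegative $f\in L^1(\mathbb T)$ belongs to $\mathsf M_1(L)$ if
$$\int_If\le L\int_Ef\quad\text{for every arc }I\text{ and every measurable }E\subset I\text{ with }|E|\ge|I|/2 .$$
A nonnegative $f\in L^1(\mathbb T^d)$ belongs to $\mathsf M_d(L)$ if, in each coordinate direction, almost all of its one-variable sections belong to $\mathsf M_1(L)$.

The defining inequalities are linear in $f$. So $\mathsf M_d(L)$ is a convex cone, and $\mathsf M_1(L)$ is closed in $L^1$. By Fubini's theorem, averaging one variable over an arc maps $\mathsf M_d(L)$ into $\mathsf M_{d-1}(L)$.

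We use the classical properties of such weights [CF74], [Gra14, Theorem 7.3.3]. If $f\in\mathsf M_1(L)$ is nonzero, then $f>0$ almost everywhere. Moreover there are $p\ge2$, $q>1$ and $C$, depending only on $L$, such that for every arc $I$
$$\langle f\rangle_I\,\langle f^{-1/p}\rangle_I^{\,p}\le C,\qquad \langle f^q\rangle_I\le C\langle f\rangle_I^{\,q}.\tag{6}$$
The first inequality persists when $p$ is increased, so we take $p$ to be an integer with $2^p\ge L$.

**Proposition 3.2.** Let $g$ be a trigonometric polynomial in $d$ variables with at most $s$ terms, and let $\alpha>0$. Then $|g|^\alpha\in\mathsf M_d(4C_0^{s\alpha})$, where $C_0\geq1$ is an absolute constant.

*Proof.* The sections of $g$ have at most $s$ terms, so we may take $d=1$ and $g\neq0$. Nazarov's form of Turán's lemma [Naz94] gives an absolute constant $A\geq1$ such that
$$\sup_I|g|\le(A|I|/|E|)^{s-1}\sup_E|g|$$
for every $E\subset I$ of positive measure. Take $C_0=4A$. Then the subset of $I$ on which $|g|<C_0^{-s}\sup_I|g|$ has measure at most $|I|/4$. If $|E|\ge|I|/2$, it follows that $\int_E|g|^\alpha\ge\frac14C_0^{-s\alpha}|I|\sup_I|g|^\alpha$. ∎

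## 4 The condition number of $P^{-1}T$

### 4.1 One level: sufficiency

In this subsection $f\in\mathsf M_1(L)$ is nonzero, and constants may depend on $L$ but not otherwise on $f$. Let $I(h,\theta)$ be the arc of measure $1/h$ centred at $\theta$, and put $w_h(\theta)=\langle f\rangle_{I(h,\theta)}$. Doubling an arc multiplies the integral of $f$ by at most $L\le2^p$. Therefore
$$w_h(\theta)\le C(1+h|\theta-\tau|)^p\,w_h(\tau).\tag{7}$$

We also use the arcs $I_j$ centred at $\theta$ with $|I_j|=\min(1,2^j/h)$. For $g\ge0$ and $k\geq2$, splitting $\mathbb T$ along these arcs gives
$$\int h(1+h|\tau-\theta|)^{-k}g(\tau)\le C_k\sum_{j\ge0}2^{-j(k-1)}\langle g\rangle_{I_j}.\tag{8}$$
Finally, we write $\Delta_h^\eta g(\theta)=\sum_x\eta(x/h)g_xe^{\mathrm ix\theta}$.

**Lemma 4.1.** Let $\eta$ be smooth and supported in $[0,2]$, and let $g\in L^2(\mathbb T)$. For either choice of sign,
$$\frac1h\sum_{\theta\in\Theta_h}w_h(\theta)^{\pm1}|\Delta_h^\eta g(\theta)|^2\le C\|\eta\|_{C^{p+2}}^2\int|g|^2w_h^{\pm1}.$$

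*Proof.* Normalize $\|\eta\|_{C^{p+2}}=1$. By (4) and the Cauchy–Schwarz inequality,
$$|\Delta_h^\eta g(\theta)|^2\le C\int h(1+h|\theta-\tau|)^{-p-2}|g(\tau)|^2 .$$
Now apply (7), and note that $\sum_{\theta\in\Theta_h}(1+h|\theta-\tau|)^{-2}\le C$. ∎

For each size $h$ occurring in $U_n$ choose any window $\omega=\omega(h)$, and put
$$S^\pm(g)=|g_0|^2\Bigl(\int f\Bigr)^{\pm1}+\sum_h\frac1h\sum_{\theta\in\Theta_h}w_h(\theta)^{\pm1}|\Delta_h^{\omega}g(\theta)|^2 .$$
The next two lemmas hold uniformly in $n$ and in this choice. The first uses analyticity, which is what allows zeros of arbitrary order.

**Lemma 4.2.** For every polynomial $F(z)$, regarded as a function of $\theta$ through $z=e^{\mathrm i\theta}$, we have $S^+(F)\le C\int|F|^2f$.

*Proof.* Let $Y$ be the Poisson extension of $f^{-1/p}$ to the unit disc, and put $B=|F|^2Y^{-p}$. Since $F$ is analytic and $Y$ is harmonic, with $g=F\,\partial Y/Y$ we have
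$$\partial\bar\partial B=Y^{-p}\bigl(|F'|^2-2p\operatorname{Re}(\overline{F'}g)+p(p+1)|g|^2\bigr)\ge\frac{|F'|^2Y^{-p}}{p+1}.$$
By Jensen's inequality, $Y^{-p}$ is at most the Poisson extension of $f$. Hence the upper limit, as $r\to1$, of the mean of $B$ over $|z|=r$ is at most $\int|F|^2f$. Write $z=e^{-t+\mathrm i\theta}$ and $G^t(\theta)=zF'(z)$. Green's formula yields
$$|F_0|^2Y(0)^{-p}+\frac4{p+1}\int_0^\infty t\int_{\mathbb T}|G^t|^2Y^{-p}\,dt\le\int|F|^2f.\tag{9}$$
By (6), $\int f\le CY(0)^{-p}$, so (9) bounds the first term of $S^+(F)$.

Now let $1/h\le t\le2/h$. The Poisson kernel at $z$ is at most $Ch(1+h|\tau-\theta|)^{-2}$, and $\langle f\rangle_{I_j}\ge2^{-j}w_h(\theta)$. So (8) and (6) give
$$Y(z)\le C\sum_j2^{-j}\,2^{j/p}\,w_h(\theta)^{-1/p}.$$
Since $p\ge2$, this means $w_h(\theta)\le CY(z)^{-p}$.

Moreover $\Delta_h^\omega F=h^{-1}\Delta_h^\eta G^t$, where the functions $\eta(s)=\omega(s)e^{ths}/s$ are uniformly smooth. By Lemma 4.1, the term of size $h$ in $S^+(F)$ is at most $Ch^{-2}\int|G^t|^2Y^{-p}$. Averaging over $t$ shows that it is at most
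$$C\int_{1/h}^{2/h}t\int_{\mathbb T}|G^t|^2Y^{-p}\,dt .$$
For different sizes these intervals have disjoint interiors. Summing and using (9) completes the proof. ∎

**Lemma 4.3.** If $\int|\sigma|^2/f<\infty$, then $S^-(\sigma)\le C\int|\sigma|^2/f$.

*Proof.* The Cauchy–Schwarz inequality shows that $\sigma\in L^1$, and it bounds the first term of $S^-(\sigma)$.

Let $H_t$ be the heat semigroup on $\mathbb T$, with multipliers $e^{-tx^2}$. Put
$$X=H_t\sigma,\qquad V=H_t(f^q),\qquad b=1/q<1,\qquad B=|X|^2V^{-b}.$$
Let primes denote $\partial_\theta$, and let $g=XV'/V$. Then
$$(\partial_\theta^2-\partial_t)B=V^{-b}\bigl(2|X'|^2-4b\operatorname{Re}(\overline{X'}g)+b(b+1)|g|^2\bigr)\ge2\,\frac{1-b}{1+b}\,|X'|^2V^{-b}.$$
We have $V^b\ge H_tf$ and $|X|^2\le H_tf\cdot H_t(|\sigma|^2/f)$. Thus $0\le\int_{\mathbb T} B\le\int|\sigma|^2/f$ for all $t>0$. Integrating the differential inequality gives
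$$\int_0^\infty\int_{\mathbb T}|X'|^2V^{-b}\,dt\le C\int|\sigma|^2/f.\tag{10}$$

Now let $h^{-2}\le t\le4h^{-2}$. The heat kernel is at most $C_kh(1+h|\tau|)^{-k}$ for every $k$. By (6) and doubling, $\langle f^q\rangle_{I_j}\le C2^{jpq}w_h(\theta)^q$. So (8) with $k>pq+1$ gives $V\le Cw_h^q$, that is, $w_h^{-1}\le CV^{-b}$.

Moreover $\Delta_h^\omega\sigma=h^{-1}\Delta_h^\eta X'$ with $\eta(s)=\omega(s)e^{th^2s^2}/(\mathrm is)$. By Lemma 4.1 and averaging over $t$, the term of size $h$ in $S^-(\sigma)$ is at most
$$C\int_{h^{-2}}^{4h^{-2}}\int_{\mathbb T}|X'|^2V^{-b}\,dt .$$
Sum over the sizes and use (10). ∎

For a column $\phi$ of size $h$ and node $\theta$, write $I_\phi=I(h,\theta)$.

**Proposition 4.4.** There is $C=C(L)$ such that, for all $f\in\mathsf M_1(L)$, all $n$ and all $u\in\mathbb C^n$,
$$C^{-1}\|u\|_f^2\le\sum_\phi\langle f\rangle_{I_\phi}|\phi^*u|^2\le C\|u\|_f^2,$$
where $\phi$ runs over the columns of $U_n$.

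*Proof.* We may assume $f\ne0$. For $g\in L^1$ let $[g]=(g_0,\dots,g_{n-1})^T$ and $\tilde g=e^{\mathrm in\theta}\bar g$. For a column of type (2),
$$\phi_{h,\theta}^*[g]=h^{-1/2}\Bigl(\Delta_h^{\omega_1}g(\theta)+\overline{\Delta_h^{\omega_2}\tilde g(\theta)}\Bigr).$$
For a column of type (3) only the first term occurs, with the window $\omega^{h/m}$. Hence, with suitable choices of the windows,
$$\sum_\phi\langle f\rangle_{I_\phi}^{\pm1}\,|\phi^*[g]|^2\le2S^\pm(g)+2S^\pm(\tilde g).\tag{11}$$

First take $g=\hat u$. Both $g$ and $\tilde g$ are polynomials in $e^{\mathrm i\theta}$, and they have the same modulus. Lemma 4.2 gives the upper bound.

Next take $g=f\hat u$. Then $[g]=T_n(f)u$ and $\int|g|^2/f=\|u\|_f^2$. By the Cauchy–Schwarz inequality, (11) and Lemma 4.3,
$$\|u\|_f^2=\sum_\phi\overline{\phi^*u}\;\phi^*[g]\le C\|u\|_f\Bigl(\sum_\phi\langle f\rangle_{I_\phi}|\phi^*u|^2\Bigr)^{1/2}.$$
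This is the lower bound. ∎

### 4.2 One level: necessity

Suppose that $0<P\le T\le KP$ and that $\phi$ is a unit eigenvector of $P$, with eigenvalue $\lambda$. Then $\phi^*T\phi\le K\lambda$ and $\lambda|\phi^*u|^2\le u^*Tu$. Hence
$$(\phi^*T\phi)\,|\phi^*u|^2\le K\,u^*Tu\qquad\text{for all }u.\tag{12}$$
This weak consequence of spectral equivalence already forces the $A_\infty$ condition.

**Lemma 4.5.** Let $0\le f\in L^1(\mathbb T)$. Assume that (12) holds for $T=T_n(f)$, for all $n$ and all columns $\phi$ of $U_n$. Then $f\in\mathsf M_1(L)$, where $L$ depends only on $K$.

*Proof.* We may assume $f\ne0$. In this proof $c$, $C$ and the large power of two $h_0$ depend only on $\beta$. Fix a power of two $h\ge h_0$ and a node $\theta_0\in\Theta_h$. Put $a(x)=h^{-1/2}\omega_1(x/h)e^{-\mathrm ix\theta_0}$, and note that $\|a\|_f>0$.

*Step 1: an auxiliary $H^1$ function.* Take $\phi=\phi_{h,\theta_0}$ in (12), and let $n\to\infty$ with $u$ fixed. Eventually $\phi^*u=a^*u$. The cross term between the two parts of (2) in $\phi^*T\phi$ tends to zero, by the Riemann–Lebesgue lemma. So
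$$\|a\|_f^2\,|a^*u|^2\le K\|u\|_f^2$$
for all finitely supported $u$ on $\{0,1,2,\dots\}$. By the Riesz representation theorem there is $g$ with $\int|g|^2f\le K/\|a\|_f^2$ and $a^*u=\int\hat u\,gf$. In particular $(gf)_{-x}=\overline{a(x)}$ for $x\ge0$.

Let $\Psi=e^{\mathrm ih\theta}\hat a\,gf$, and let $\mu$ be the probability measure with density $|\hat a|^2f/\|a\|_f^2$. By the Cauchy–Schwarz inequality,
$$\int_E|\Psi|\le\sqrt{K\mu(E)}\qquad\text{for all measurable }E.\tag{13}$$
For $l\ge0$ we have
$$\Psi_{h-l}=\sum_xa(x)\overline{a(x+l)}=e^{\mathrm il\theta_0}A_l,\qquad A_l=\frac1h\sum_x\omega_1\bigl(\tfrac xh\bigr)\omega_1\bigl(\tfrac{x+l}h\bigr)\ge0 .$$
Since $A_l=0$ for $l\ge h$, the function $\Psi$ belongs to the Hardy space $H^1$.

*Step 2: a point where $\Psi$ is large.* Fix a smooth $\eta$ that is positive on $(0,1)$ and zero elsewhere. By convergence of Riemann sums,
$$|\Delta_h^\eta\Psi(\theta_0)|=\sum_l\eta(1-l/h)A_l\ge ch\qquad(h\ge h_0).$$
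Let $r=e^{-1/h}$. The function $\Delta^\eta_h\Psi$ is the convolution of $\Psi(re^{\mathrm i\tau})$ with the kernel (4) formed from $\eta(s)e^s$. Since $\int|\Psi|\le\sqrt K$, for every $\Lambda\geq1$ we obtain
$$ch\le C\max_{|\tau-\theta_0|\le \Lambda/h}|\Psi(re^{\mathrm i\tau})|+Ch\Lambda^{-2}\sqrt K .$$
Choose $\Lambda=\Lambda(K)$ large. Then $|\Psi(z)|\ge ch$ at some point $z=re^{\mathrm i\tau}$ with $|\tau-\theta_0|\le \Lambda/h$.

*Step 3: a lower bound for $\mu$.* Let $\pi_z$ be the Poisson measure at $z$. Its density is at most $Ch$. Let $\lambda=\pi_z(E)>0$. We use $\log|\Psi(z)|\le\int\log|\Psi|\,d\pi_z$, and apply Jensen's inequality on $E$ and on its complement. With (13) this gives
$$ch\le2\Bigl(\int_E|\Psi|\,d\pi_z\Bigr)^{\lambda}\Bigl(\int_{\mathbb T\setminus E}|\Psi|\,d\pi_z\Bigr)^{1-\lambda}\le Ch\sqrt K\,\mu(E)^{\lambda/2}.\tag{14}$$

*Step 4: conclusion.* The integral $\int_{\mathbb R}\omega_1(t)\cos(\xi(t-5/6))\,dt$ is positive for $|\xi|\le\pi$. By continuity it is positive for $|\xi|\le\pi+\xi_0$, for some $\xi_0>0$. Hence, for $h\ge h_0$, we have $|\hat a|^2\ge ch$ on the arc
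$$J(\theta_0)=\{\tau:|\tau-\theta_0|\le(\pi+\xi_0)/h\}.$$
Also $|\hat a|^2\le Ch$ everywhere. Together with (14), these bounds give
$$\int_{J(\theta_0)}f\le\frac C{\mu(E)}\int_Ef\le C\,(C\sqrt K)^{2/\lambda}\int_Ef.\tag{15}$$

Now let $I$ be an arc and let $E\subset I$ satisfy $|E|\ge|I|/2$. Suppose first that $I$ has length at most $2\xi_0/h_0$. Choose $h$ so that this length lies in $(\xi_0/h,2\xi_0/h]$. Then $I\subset J(\theta_0)$ for some $\theta_0\in\Theta_h$. The density of $\pi_z$ on this arc is at least $ch\Lambda^{-2}$, so $\lambda\ge c\Lambda^{-2}$, and (15) is the required inequality.

If $I$ is longer, take $h=h_0$. Then $\lambda\ge c$ for every $\theta_0$. Sum (15) over the $h_0$ arcs $J(\theta_0)$, which cover $\mathbb T$. ∎

### 4.3 Any number of levels

We can now solve Problem 1.

**Theorem 4.6.** Let $f\in L^1(\mathbb T^d)$ be nonnegative and nonzero, and let $P_{\mathbf n}=\mathcal P_{U_{\mathbf n}}(T_{\mathbf n}(f))$. The following are equivalent, where the suprema are over all multi-indices $\mathbf n$.

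1. $f\in\mathsf M_d(L)$ for some $L$.
2. $\sup_{\mathbf n}\kappa(P_{\mathbf n}^{-1}T_{\mathbf n}(f))<\infty$.
3. There are positive definite $Q_{\mathbf n}\in\mathcal W_{\mathbf n}$ with $\sup_{\mathbf n}\kappa(Q_{\mathbf n}^{-1}T_{\mathbf n}(f))<\infty$.

Under condition 1, all eigenvalues of $P_{\mathbf n}^{-1}T_{\mathbf n}(f)$ lie in $[C^{-d},C^d]$, where $C$ depends only on $L$.

*Proof.* Assume condition 1, and let $C_1$ be the constant of Proposition 4.4. Apply that proposition in the first variable, for almost every value $\theta'$ of the other variables, and integrate over $\theta'$. Up to a factor between $C_1^{-1}$ and $C_1$, we find that $\|u\|_f^2$ equals
$$\sum_\phi\bigl\|(\phi^*\otimes I)u\bigr\|_{f^\phi}^2,\qquad f^\phi(\theta')=\langle f(\cdot,\theta')\rangle_{I_\phi}.$$
Each $f^\phi$ belongs to $\mathsf M_{d-1}(L)$, so the step can be repeated. After $d$ steps,
$$C_1^{-d}D\le U_{\mathbf n}^*T_{\mathbf n}(f)U_{\mathbf n}\le C_1^dD,$$
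where $D$ is the diagonal matrix of the means of $f$ over the boxes $I_{\phi_1}\times\dots\times I_{\phi_d}$. The diagonal part of the middle matrix satisfies the same inequalities. This proves condition 2 and the last assertion, with $C=C_1^2$.

Condition 2 clearly implies condition 3. Assume condition 3, with bound $K$. After scaling $Q_{\mathbf n}$, we see that (12) holds for all columns of $U_{\mathbf n}$. For $d=1$, Lemma 4.5 gives condition 1.

For $d>1$, let $\psi$ be a tensor product of $d-1$ columns of $U_{2h}$ of size $h$, where $h$ is a power of two. Apply (12) to the columns $\phi\otimes\psi$ and the vectors $u\otimes\psi$. This is the hypothesis of Lemma 4.5 for the symbol
$$g_\psi(\theta_1)=\int f(\theta_1,\tau)\,|\hat\psi(\tau)|^2\,d\tau .$$
Hence $g_\psi\in\mathsf M_1(L)$ with $L=L(K)$.

Almost every $\theta'$ is a Lebesgue point of the $L^1(\mathbb T)$-valued function $\tau\mapsto f(\cdot,\tau)$. For such a point, choose the nodes of $\psi$ within $\pi/h$ of the coordinates of $\theta'$. By (5), the probability density $|\hat\psi(\tau)|^2$ is at most $Ch^{d-1}(1+h|\tau-\theta'|)^{-d}$. So $g_\psi\to f(\cdot,\theta')$ in $L^1$ as $h\to\infty$, and therefore $f(\cdot,\theta')\in\mathsf M_1(L)$. The other directions are treated in the same way. ∎

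Theorem 4.6, Propositions 2.3 and 3.2, and the standard error bound for conjugate gradients give the following.

**Corollary 4.7.** Let $f=\sum_j|g_j|^{\alpha_j}$ be a nonzero finite sum, where each $g_j$ is a trigonometric polynomial on $\mathbb T^d$ with at most $s$ terms, and $0<\alpha_j\le\alpha$. Then
$$\kappa(P_{\mathbf n}^{-1}T_{\mathbf n}(f))\le C(s,\alpha)^d\qquad\text{for all }\mathbf n .$$
Preconditioned conjugate gradients reduce the energy norm of the error by a factor $\delta\le1/2$ in $O(N\log N\log\delta^{-1})$ operations, set-up included. The implied constant depends only on $s$, $\alpha$ and $d$.

The bound does not involve the coefficients or the degrees of the $g_j$. For instance, it is uniform in $\mu$ for $(\cos\theta_1+\cos\theta_2-\mu)^2$, which vanishes on a curve when $|\mu|<2$. It is also uniform in the anisotropy parameters $\epsilon_i>0$ for $\sum_i\epsilon_i(2-2\cos\theta_i)^{\alpha_i}$.

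## 5 Splittings with bounded rank

We shall use two elementary facts. A matrix $X$ has at most $\varepsilon^{-2}\|X\|_F^2$ singular values above $\varepsilon$. Also, for every bounded $g$,
$$\|T_{\mathbf n}(g)\phi\|^2\le\int|g|^2|\hat\phi|^2.\tag{16}$$

### 5.1 Continuous symbols

The preconditioner of Theorem 4.6 keeps the order of clustering of the classical algebras.

**Proposition 5.1.** For $f\in C(\mathbb T^d)$ and $\varepsilon>0$ we have $T_{\mathbf n}(f)=\mathcal P_{U_{\mathbf n}}(T_{\mathbf n}(f))+R+E$, with $\|E\|\le\varepsilon$ and
$$\operatorname{rank}R\le C(f,\varepsilon)\,N\sum_in_i^{-1}.$$

*Proof.* By uniform approximation we may assume that $f$ is Lipschitz. Consider a column $\phi$ of $U_{\mathbf n}$ whose factors have sizes $h_1,\dots,h_d$ and nodes $\theta=(\theta_1,\dots,\theta_d)$. By (5) and (16),
$$\|(T_{\mathbf n}(f)-f(\theta)I)\phi\|^2\le C\sum_ih_i^{-2}.$$
The sum of $h^{-2}$ over the columns of any $U_n$ is at most $3$. So the squared Frobenius distance from $T_{\mathbf n}(f)$ to $\mathcal W_{\mathbf n}$ is at most $CN\sum_in_i^{-1}$. ∎

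For $d=1$ the rank is bounded. For $d\ge2$, no sequence of $\operatorname{sd}U$ algebras achieves a smaller order for all continuous symbols [Ser02].

### 5.2 Symbols with jumps

From now on $d=1$. Let $Z$ be countable. After enlarging it, we may assume that $Z=\{\zeta_1,\zeta_2,\dots\}$ is dense in $\mathbb T$, with distinct $\zeta_i$.

A column of $U_n$ of size $h$ and node $\theta$ is *attached* to $\zeta_i$ if $i$ is the least index such that
$$i\le\log_2h\qquad\text{and}\qquad|\theta-\zeta_i|\le h^{-1}\log_2h .$$
If there is no such index, the column is *free*. Let $Q_i$ be the orthogonal projection on the span of the columns attached to $\zeta_i$. Let $\chi_i$ be the indicator of $[\zeta_i,\zeta_i+\pi)$, and put $B_i=Q_iT_n(\chi_i)Q_i$.

We obtain $U_n^Z$ from $U_n$ by replacing, for each $i$, the columns attached to $\zeta_i$ with an orthonormal eigenbasis of $B_i$ in their span. There are at most $\log_2n$ such blocks, each of order $O(\log^2n)$. So products with $U_n^Z$ and its adjoint still cost $O(n\log n)$ operations. The blocks do not depend on the symbol. They are found once, with $O(n\log^4n)$ operations and the small eigendecompositions.

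For $f\in PC_Z$ we define
$$P_n^Z(f)=\sum_{\phi\text{ free}}f(\theta_\phi+)\,\phi\phi^*+\sum_i\bigl[f(\zeta_i-)(Q_i-B_i)+f(\zeta_i+)B_i\bigr],$$
where $\theta_\phi$ is the node of $\phi$. This matrix belongs to $\operatorname{sd}U_n^Z$. Since $0\le B_i\le Q_i$, its eigenvalues are convex combinations of one-sided limits of $f$. They sample the curve of $f$ with its jumps filled in by segments.

**Theorem 5.2.** Let $Z$ be countable, $f\in PC_Z$ and $\varepsilon>0$. There is an integer $r$, independent of $n$, such that
$$T_n(f)=P_n^Z(f)+R+E,\qquad\operatorname{rank}R\le r,\qquad\|E\|\le\varepsilon .$$
If $f$ is real and $\inf f>0$, then $P_n^Z(f)>0$, and $P_n^Z(f)^{-1}T_n(f)$ has a bounded condition number and a proper cluster at $1$.

*Proof.* The second assertion follows from the first, because both matrices then have their spectra in $[\inf f,\sup f]$.

The matrix $X=T_n(f)-P_n^Z(f)$ is linear in $f$ and satisfies $\|X\|\le2\|f\|_\infty$. Since $Z$ is dense, step functions with jumps in $Z$ are dense in $PC_Z$ for the $L^\infty$ norm. It is therefore enough to bound $\|X\|_F$ uniformly in $n$ when $f$ is a real step function with jumps in $S=\{\zeta_1,\dots,\zeta_s\}$, $s\ge2$. In that case $X$ is Hermitian. The constants below depend on $f$ and $Z$.

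Let $4\rho$ be the least distance between two points of $S$. Choose $h_0$ so that $\log_2h\ge s$ and $h^{-1}\log_2h\le\rho$ for all $h\ge h_0$. We estimate the entries $\psi^*X\phi$, where $\phi$ and $\psi$ are columns of the original matrix $U_n$. At most $2h_0$ columns have size less than $h_0$, and the corresponding rows and columns of $X$ contribute $O(1)$ to $\|X\|_F^2$. We disregard them.

By (5) and (16), if a bounded function $g$ vanishes within distance $t$ of the node of a column $\phi$ of size $h$, then
$$\|T_n(g)\phi\|^2\le C\|g\|_\infty^2(ht)^{-3}.\tag{17}$$

*Columns not attached to $S$.* Let $\phi$ be such a column, with node $\theta$. The closed arc of radius $h^{-1}\log_2h$ about $\theta$ does not meet $S$. If $\phi$ is attached to some $\zeta_i$ with $i>s$, then $\zeta_i$ lies in this arc, so $f(\zeta_i\pm)=f(\theta)$. Thus $P_n^Z(f)\phi=f(\theta)\phi$, whether or not $\phi$ is free. By (17),
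$$\|X\phi\|^2\le C\bigl(h\operatorname{dist}(\theta,S)\bigr)^{-3}.$$
The sum over these columns of size $h$ is at most $C(\log_2h)^{-2}$. The sizes grow geometrically, so the sum over all sizes is bounded. By symmetry, the corresponding rows also contribute $O(1)$.

*The remaining entries.* Let $\phi$ be attached to $\zeta_i$ and $\psi$ to $\zeta_j$, with $i,j\le s$. Let $J$ be the arc of radius $2\rho$ about $\zeta_i$.

If $i=j$, then $\psi^*X\phi=\psi^*T_n(g)\phi$ with
$$g=f-f(\zeta_i-)(1-\chi_i)-f(\zeta_i+)\chi_i,$$
and $g$ vanishes almost everywhere on $J$. If $i\ne j$, then
$$\psi^*X\phi=\psi^*T_n(f1_{\mathbb T\setminus J})\phi+\bigl(T_n(f1_J)\psi\bigr)^*\phi .$$
In each of these three terms, the symbol vanishes within distance $\rho$ of the node of the column on which its Toeplitz matrix acts. Apply (17) to that column and Bessel's inequality to the other one. The squares of all remaining entries then sum to at most $C\sum_hh\cdot h^{-3}=O(1)$. ∎

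The theorem covers the bounded symbols of the class $\mathcal L(\mathbb T)$ of [TDT13], and the bounded real parts of symbols in that class, when their jumps lie in $Z$. For them it removes the dependence of the rank on $n$, with $E$ measured in the spectral norm rather than entrywise. It does not cover unbounded logarithmic singularities, and it does not assert a polylogarithmic dependence on $1/\varepsilon$.

### 5.3 Arbitrary algebras

To complete the solution of Problem 2 we use the sawtooth $g^\zeta(\theta)=\theta-\zeta-\pi$, $\zeta<\theta<\zeta+2\pi$, whose only jump is at $\zeta$. Its Fourier coefficients are $\mathrm ie^{-\mathrm il\zeta}/l$ for $l\neq0$, and its mean is zero. Put $A_\zeta=T_n(g^\zeta)$, so that $\|A_\zeta\|\le\pi$.

The next lemma shows that two jumps at distance $\delta$ fail to commute on the indices of order $1/\delta$.

**Lemma 5.3.** There is an absolute constant $\gamma\in(0,1/8)$ with the following property. If $\delta=|\zeta-\zeta'|$ lies in $[1/n,\gamma]$, then some unit vector $u$ supported in $X_\delta=[\gamma/\delta,4\gamma/\delta)$ satisfies
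$$|u^*[A_\zeta,A_{\zeta'}]u|\ge2\gamma .$$

*Proof.* After a diagonal unitary similarity, and possibly an exchange of the two points, we have $\zeta=0$ and $\zeta'=\delta$. The doubly infinite Toeplitz matrices commute. So the commutator is minus the sum of the terms lost by truncation:
$$[A_0,A_\delta]_{xy}=-2\mathrm i\,e^{-\mathrm i\delta(x-y)/2}\,\Sigma_{xy},\qquad \Sigma_{xy}=\sum_{z\in\mathbb Z\setminus[0,n)}\frac{\sin\delta t}{(x-z)(y-z)},$$
where $t=(x+y)/2-z$.

Let $k=\lceil\gamma/\delta\rceil\le2\gamma/\delta$, and let $k\le x,y<2k$. For $z<0$, the variable $t$ increases in unit steps from a value in $(k,2k]$, and the denominator lies in $[\frac34t^2,t^2]$. We split $\Sigma_{xy}$ into three parts.

* The terms with $z<0$ and $t\le1/\delta$ sum to at least $\frac\delta2\sum t^{-1}\ge\frac\delta2\log\frac1{4\gamma}$.
* The terms with $z<0$ and $t>1/\delta$ have absolute sum at most $3\delta$.
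* Since $2k\le n/2$, the terms with $z\ge n$ have absolute sum at most $8/n\le8\delta$.

For a small enough $\gamma$ it follows that $\Sigma_{xy}\ge\delta$. Take $u(x)=k^{-1/2}e^{-\mathrm i\delta x/2}$ for $k\le x<2k$. Then $|u^*[A_0,A_\delta]u|\ge2k\delta\ge2\gamma$. ∎

A *tree of depth $k$* is a family of distinct points $\zeta_a$, indexed by the words $a\in\{0,1\}^k$, with two properties. All mutual distances are at most $\gamma$. Moreover $4|\zeta_a-\zeta_b|\le|\zeta_a-\zeta_{b'}|$ whenever $a$ has a longer common prefix with $b$ than with $b'$. Put $\varepsilon_0=\gamma/16$.

**Lemma 5.4.** There is an absolute constant $c>0$ with the following property. Let a tree of depth $k$ have all mutual distances at least $1/n$, and let $V$ be any unitary matrix of order $n$. Then $r_{\varepsilon_0}(A_\zeta,V)\ge ck$ for some point $\zeta$ of the tree.

*Proof.* Let $r$ be the largest of these ranks. For each point of the tree write $A_\zeta=P_\zeta+R_\zeta+E_\zeta$, with $P_\zeta\in\operatorname{sd}V$ and $\|E_\zeta\|\le\varepsilon_0$. Taking Hermitian parts, we may assume that all the terms are Hermitian and that $\operatorname{rank}R_\zeta\le2r$. At most $2r$ eigenvalues of $P_\zeta$ exceed $4$ in modulus, and we move them into $R_\zeta$. After this,
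$$\|P_\zeta\|\le4,\qquad\|R_\zeta\|\le8,\qquad\operatorname{rank}R_\zeta\le4r .$$
Let $\Pi_\zeta$ be the orthogonal projection on the range of $R_\zeta$. For every unit vector $u$,
$$\|(A_\zeta-P_\zeta)u\|\le\varepsilon_0+8\|\Pi_\zeta u\| .$$

Take two points $\zeta,\zeta'$ of the tree, at distance $\delta$, and take $u$ from Lemma 5.3. The Hermitian matrices $P_\zeta$ and $P_{\zeta'}$ commute, so $(P_\zeta u)^*P_{\zeta'}u$ is real. Therefore
$$\gamma\le\bigl|\operatorname{Im}\,(A_\zeta u)^*A_{\zeta'}u\bigr|\le8\varepsilon_0+32\bigl(\|\Pi_\zeta u\|+\|\Pi_{\zeta'}u\|\bigr).$$
Hence one of the two points, say $\zeta$, satisfies
$$\sum_{x\in X_\delta}(\Pi_\zeta)_{xx}\ge u^*\Pi_\zeta u\ge(\gamma/128)^2 .$$
Call such a point the winner of the pair.

Play a knockout tournament along the tree, starting with the pairs of words that differ only in the last letter. The champion $\zeta$ wins $k$ matches, at distances that grow by a factor of at least $4$ each time. The corresponding intervals $X_\delta$ are disjoint. Thus $k(\gamma/128)^2\le\operatorname{tr}\Pi_\zeta\le4r$. ∎

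**Theorem 5.5.** For a set $Z\subset\mathbb T$ the following are equivalent.

1. $Z$ is countable.
2. There are unitary matrices $V_n$ such that $\sup_nr_\varepsilon(T_n(f),V_n)<\infty$ for all $f\in PC_Z$ and all $\varepsilon>0$.
3. There are such matrices for which products with $V_n$ and $V_n^*$ cost $O(n\log n)$ operations.

Moreover, there are absolute constants $c,C>0$ such that, for all large $n$,
$$c\log n\le\min_{V\text{ unitary}}\ \max_{\zeta\in\mathbb T}\ r_{\varepsilon_0}(T_n(g^\zeta),V)\le C\log n .\tag{18}$$

*Proof.* Condition 1 implies condition 3 by Theorem 5.2, and condition 3 implies condition 2.

Suppose that condition 2 holds for an uncountable $Z$. Then, for some $r$, the set
$$\{\zeta\in Z: r_{\varepsilon_0}(T_n(g^\zeta),V_n)\le r\text{ for all }n\}$$
is uncountable. The condensation points that belong to it form a nonempty set $Z'$ without isolated points.

We construct trees of every depth in $Z'$. Start with one point, labelled by the empty word. At each step, keep every current point $\zeta_a$ as $\zeta_{a0}$, and add a new point $\zeta_{a1}\in Z'$. Choose its distance $\delta_a>0$ from $\zeta_a$ smaller than $\gamma/10$ and smaller than one tenth of every distance between the current points. The descendants of $\zeta_{a0}$ and of $\zeta_{a1}$ stay within $\delta_a/9$ of them. So two words with longest common prefix $a$ give points whose distance lies in $[\frac79\delta_a,\frac{11}9\delta_a]$. After $k$ steps we therefore have a tree of depth $k$. For $k$ and then $n$ large enough, this contradicts Lemma 5.4. So condition 2 implies condition 1.

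For the lower bound in (18), apply Lemma 5.4 to the tree
$$\zeta_a=\gamma\sum_{j=1}^ka_j10^{-j},\qquad k=\lfloor\log_{10}(\gamma n/2)\rfloor .$$
For the upper bound, write $g=g^\zeta$ and take the circulant with first column $(g_0,\ g_1+g_{1-n},\dots,\ g_{n-1}+g_{-1})^T$. Its squared Frobenius distance from $T_n(g)$ is $\sum_{0<|l|<n}|l||g_l|^2=O(\log n)$. ∎

## 6 Conclusions

Letting the angle of the FFT butterflies vary smoothly gives a single low complexity algebra that yields bounded condition numbers for all nonzero nonnegative polynomial symbols, in any fixed number of levels. Its exact range is the class of symbols that are $A_\infty$ weights uniformly in each variable. The two classical negative results on multilevel preconditioning are therefore of different kinds. The lack of a proper cluster [Ser02] holds for every sequence of $\operatorname{sd}U$ algebras, whereas the lack of spectral equivalence [NSV04] depends on the transform.

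For one-level symbols with jumps, the term $\log n$ in the optimal rank is the cost of not knowing where the jumps are. It disappears, in a suitable fast algebra, once they are confined to a prescribed countable set. For a sawtooth with an unrestricted jump position, (18) shows that circulants already have the best possible worst-case order.

We have not optimized the constants or tested the transforms numerically. The best choice of $\beta$, and the best dependence on $\varepsilon$ in Theorem 5.2, remain open.
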